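# A Short Proof of the Kernel and Hull Representation of Identification Regions Under Interval Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear regression with an interval-valued outcome leads to two identification regions, the *Sharp Marrow Region (SMR)* and the *Sharp Collection Region (SCR)*. Schollmeyer and Augustin showed that they are the monotone kernel and the monotone hull of a single mapping, which assigns to the data the minimizers of a criterion function. We give a short proof for linear models with an intercept and arbitrarily distributed covariates.

The main simplification concerns the kernel. We widen the intervals until they contain a parallel shift of a given regression function. This replaces the earlier argument by strict convexity and perturbation, and treats correctly specified and misspecified models together. For the hull we give a direct version of the earlier argument. There the interval bounds are assumed square integrable, as the least squares definition of SCR presupposes.

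**Keywords:** partial identification, interval data, linear regression, best linear predictor, monotone kernel, monotone hull.

## 1 Introduction

When an outcome is only known to lie between two bounds, the data usually determine a set of regression coefficients. This is a standard instance of partial identification [4]. Which set is relevant depends on the role of linearity. If the conditional mean is believed to be linear, one keeps the coefficients whose regression function stays between the conditional means of the bounds [5, 2]. If linearity is only a means of approximation, one collects the best linear predictors of all outcomes compatible with the bounds [1]. The difference matters most under misspecification [6].

Schollmeyer and Augustin call these sets SMR and SCR. Their main result [7, Proposition 5.3] derives both from the minimizers of a criterion function used in [2]. The set of minimizers need not grow when the intervals are widened. Its best monotone approximation from below is SMR, and its best monotone approximation from above is SCR.

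The delicate part of the proof in [7] is the kernel identity when SMR is empty. That proof takes a minimizer of the criterion and invokes strict convexity for its uniqueness. It then finds an event on which a bound is violated by a fixed margin, perturbs the bound there, and argues that the minimizer moves. We avoid all of these steps by comparing the data only with widened data for which the minimum is zero.

Two earlier observations are close to this idea. At the end of [7, Section 5.2], one particular sample is widened in two incompatible ways to show that SMR has no consistent, monotone and always nonempty estimator. Kédagni, Li and Mourifié [3] give general conditions under which a refuted model has relaxations with nonempty but disjoint identified sets. Our contribution is an explicit pair of widenings, available for all data and every coefficient vector, that proves the kernel identity. For the hull we keep the nearest-point idea of [7], and dispense with its auxiliary least squares mapping and its use of the properties of hull operators.

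The proof in [7] is the only earlier one known to us. Its authors continue their study in [8], whose text we have not compared. None of the cited results is used in our proof.

Section 2 fixes the notation and Section 3 defines the regions. Section 4 contains the proof and remarks on its scope, and Section 5 concludes.

## 2 Basic Definitions

Let $X=(X_1,\dots,X_d)$ be an arbitrary random vector and let $B=\mathbb R^{d+1}$. For $\beta\in B$ write
$$X\beta=\beta_0+\beta_1X_1+\dots+\beta_dX_d .$$
With $e=(1,0,\dots,0)$ we have $X(\beta+te)=X\beta+t$. The setting of [7] has $d=1$. Relations involving conditional expectations are meant almost surely.

Let $\mathscr Y$ be the set of pairs $\mathcal Y=(\underline Y,\overline Y)$ of real random variables with $\underline Y\le\overline Y$ and $\mathbb E(|\underline Y|+|\overline Y|\mid X)<\infty$. In particular, $\mathscr Y$ contains $(f(X),g(X))$ for all measurable real functions $f\le g$. Put
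$$l_{\mathcal Y}=\mathbb E(\underline Y\mid X),\qquad u_{\mathcal Y}=\mathbb E(\overline Y\mid X),$$
and compare pairs by the inclusion of these intervals:
$$\mathcal Y\le\mathcal Z\quad:\Longleftrightarrow\quad l_{\mathcal Z}\le l_{\mathcal Y}\ \text{ and }\ u_{\mathcal Y}\le u_{\mathcal Z}.$$

A **selection** of $\mathcal Y$ is a random variable $Y$ with $\underline Y\le Y\le\overline Y$. The set of **best linear predictors** of a random variable $Y$ is
$$BLP(Y)=\operatorname*{argmin}_{\gamma\in B}\ \mathbb E(Y-X\gamma)^2 .$$
Expectations of nonnegative variables take values in $[0,\infty]$, and argmin denotes the set of all minimizers.

## 3 The Identification Regions

**Definition 1** *The **sharp marrow region** and the **sharp collection region** of $\mathcal Y\in\mathscr Y$ are*
$$SMR(\mathcal Y)=\{\beta\in B\mid l_{\mathcal Y}\le X\beta\le u_{\mathcal Y}\},\qquad SCR(\mathcal Y)=\bigcup_{Y\text{ selection of }\mathcal Y}BLP(Y).$$

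**Definition 2** *The **criterion function** of $\mathcal Y$ and its set of minimizers are*
$$Q_{\mathcal Y}(\beta)=\mathbb E\left[(l_{\mathcal Y}-X\beta)_+^2+(X\beta-u_{\mathcal Y})_+^2\right],\qquad E_Q(\mathcal Y)=\operatorname*{argmin}_{\beta\in B}\ Q_{\mathcal Y}(\beta).$$

Thus $Q_{\mathcal Y}(\beta)$ is the mean squared distance from $X\beta$ to the interval $[l_{\mathcal Y},u_{\mathcal Y}]$.

**Definition 3** *The **monotone kernel** and the **monotone hull** of a mapping $E:\mathscr Y\to2^B$ are given by*
$$K(E)(\mathcal Y)=\bigcap_{\mathcal Z\ge\mathcal Y}E(\mathcal Z),\qquad H(E)(\mathcal Y)=\bigcup_{\mathcal Z\le\mathcal Y}E(\mathcal Z).$$

## 4 The Kernel and the Hull of the Criterion Mapping

### 4.1 The Representation

**Proposition 4.1** (cf. [7, Proposition 5.3]) *Let $\mathcal Y=(\underline Y,\overline Y)\in\mathscr Y$.*

*(i) $SMR(\mathcal Y)=K(E_Q)(\mathcal Y)$.*

*(ii) If $\underline Y$ and $\overline Y$ are square integrable, then $SCR(\mathcal Y)=H(E_Q)(\mathcal Y)$.*

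**Proof:** Write $l=l_{\mathcal Y}$ and $u=u_{\mathcal Y}$.

(i) For every $\mathcal Z$, the function $Q_{\mathcal Z}$ is nonnegative and vanishes exactly on $SMR(\mathcal Z)$. Hence
$$SMR(\mathcal Z)\ne\emptyset\quad\Longrightarrow\quad E_Q(\mathcal Z)=SMR(\mathcal Z).\tag{1}$$
So if $\beta\in SMR(\mathcal Y)$, then $\beta\in SMR(\mathcal Z)=E_Q(\mathcal Z)$ for all $\mathcal Z\ge\mathcal Y$.

Conversely, let $\beta\in K(E_Q)(\mathcal Y)$. For $t=\pm1$ put
$$\mathcal Z_t=\big(\min\{l,X\beta+t\},\ \max\{u,X\beta+t\}\big)\ \ge\ \mathcal Y .$$
Since $\beta+te\in SMR(\mathcal Z_t)$, (1) gives $\beta\in E_Q(\mathcal Z_t)=SMR(\mathcal Z_t)$. In particular,
$$\min\{l,X\beta+1\}\ \le\ X\beta\ \le\ \max\{u,X\beta-1\}.$$
This forces $l\le X\beta\le u$, that is, $\beta\in SMR(\mathcal Y)$.

(ii) Every selection $Y$ is square integrable. With $m=\mathbb E(Y\mid X)$ we therefore have, for all $\gamma\in B$,
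$$\mathbb E(Y-X\gamma)^2=\mathbb E(Y-m)^2+\mathbb E(m-X\gamma)^2 .$$
This is Pythagoras' theorem if $X\gamma$ is square integrable, and otherwise both sides are infinite. The first term on the right is a finite constant and the second equals $Q_{(Y,Y)}(\gamma)$. Thus
$$BLP(Y)=BLP\big(\mathbb E(Y\mid X)\big)=E_Q\big((Y,Y)\big).\tag{2}$$
As $(Y,Y)\le\mathcal Y$, this shows $SCR(\mathcal Y)\subseteq H(E_Q)(\mathcal Y)$.

Conversely, let $\beta\in E_Q(\mathcal Z)$ with $\mathcal Z\le\mathcal Y$. Now let $m=\min\{\max\{X\beta,l_{\mathcal Z}\},u_{\mathcal Z}\}$, the point of $[l_{\mathcal Z},u_{\mathcal Z}]$ nearest to $X\beta$. For all $\gamma\in B$,
$$\mathbb E(m-X\beta)^2=Q_{\mathcal Z}(\beta)\le Q_{\mathcal Z}(\gamma)\le\mathbb E(m-X\gamma)^2 ,$$
so $\beta\in BLP(m)$. Because $l\le m\le u$, the ratio $\lambda=(m-l)/(u-l)$, with $0/0=0$, can be taken to be a measurable function of $X$ with values in $[0,1]$. Then $Y=\underline Y+\lambda(\overline Y-\underline Y)$ is a selection with $\mathbb E(Y\mid X)=m$. By (2), $\beta\in BLP(Y)\subseteq SCR(\mathcal Y)$. ∎

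### 4.2 Scope of the Result

The proof is complete. The first three remarks explain how the statement covers that of [7], which leaves some conventions implicit.

**Remark 4.1** (Moments) The square integrability in (ii) is not written out in [7], but the statement can fail without it. Let $X$ be standard normal and $\underline Y=\overline Y=\varepsilon$, where $\varepsilon$ is independent of $X$ with mean zero and infinite variance. The loss defining SCR is then identically infinite, so $SCR(\mathcal Y)=B$, whereas $H(E_Q)(\mathcal Y)=\{0\}$.

**Remark 4.2** (Continuity) In [7], $X$ has support $\mathbb R$ and the observed bounds have continuous conditional means. This is a special case of our setting, in which the inequalities defining SMR hold almost surely exactly when they hold everywhere.

Part (i) remains valid if continuity is also required of the comparison pairs $\mathcal Z$, because $\mathcal Z_t$ inherits it. Part (ii) remains valid if continuous conditional means are required of both the comparison pairs and the selections, because the nearest point $m$ is then continuous. In either reading, every selection $Y$ must give an admissible pair $(Y,Y)$, as it must in the proof in [7].

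**Remark 4.3** (The criterion) In [7] the criterion is also written as the expectation of $\min_Y(\mathbb E(Y\mid X)-X\beta)^2$, where the minimum runs over the selections. This form presupposes $\underline Y\le\overline Y$, and it agrees with Definition 2. Indeed, every selection has its conditional mean in $[l,u]$, and the construction with $\lambda$ attains the point of $[l,u]$ nearest to $X\beta$. With the formula of Definition 2, the proof of (i) also applies verbatim if crossed or infinite conditional bounds are admitted.

**Remark 4.4** (Other criteria) The proof of (i) uses no property of $E_Q$ other than (1). Hence $K(E)=SMR$ for *every* mapping $E:\mathscr Y\to2^B$ that agrees with SMR wherever SMR is nonempty. A monotone mapping equals its own kernel, so SMR is the only monotone mapping of this kind.

Proposition 4.1 also covers designs for which the uniqueness argument of [7] is unavailable.

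**Example 1** Let $(X_1,X_2)$ be uniform on the points $(-1,0)$, $(0,0)$, $(1,0)$, $(0,1)$, with observed intervals $\{0\}$, $\{1\}$, $\{0\}$, $[0,1]$, respectively. The design has full rank, SMR is empty, and
$$4Q_{\mathcal Y}(\beta)=2\beta_0^2+(\beta_0-1)^2+2\beta_1^2+\operatorname{dist}\big(\beta_0+\beta_2,[0,1]\big)^2 .$$
The minimizers form the segment $\{(\tfrac13,0,s)\mid-\tfrac13\le s\le\tfrac23\}$, so the criterion is not strictly convex. Part (i) still shows that $K(E_Q)(\mathcal Y)$ is empty.

## 5 Concluding Remarks

The kernel identity rests on two facts: the zeros of the nonnegative criterion form SMR, and the intercept allows a regression function to be shifted up and down. The behaviour of the criterion under misspecification plays no role. Quadratic loss enters only in the hull identity, where it ensures that a square integrable outcome and its conditional mean have the same best linear predictors. Neither part needs a result on the existence, uniqueness or stability of minimizers.
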